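# Lasso Is the Optimal Efficient Strategy for Cost-Sensitive Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task representation learning (A-MTRL) decides how many samples to draw from each source task in order to learn a few-shot target. Wang et al. (2023) showed that the minimum-$L_1$ relevance vector gives the best allocation when samples are merely counted. They proposed the same strategy as a heuristic for concave costs, such as setup fees and bulk discounts. We determine how good this heuristic is and show that it is essentially the best efficient strategy.

For a $k$-dimensional representation and a concave cost $f$, the $L_1$ strategy is within a factor $\rho_f(k)=\sup_N kf(N/k)/f(N)$ of the optimum. Under a mild computability condition on $f$, no polynomial-time algorithm achieves $(1-\delta)\rho_f(k^{1-\delta})$ for any $\delta>0$, unless NP can be solved in time $n^{O(\log\log n)}$. The lower bound extends to adaptive learners.

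The proof rests on a new hardness theorem for the null space property. For a matrix with $k$ rows, it is hard to tell whether its kernel contains a nonzero $k^{\delta}$-sparse vector, or every kernel vector has at most a $\delta$ fraction of its $L_1$ mass on any $k^{1-\delta}$ coordinates.

## 1 Introduction

Multi-task representation learning uses many source tasks to learn features for a target that has few samples of its own. When source data must be paid for, the learner also has to decide where to buy it. Chen et al. (2022) formulated this decision as A-MTRL. They write the target head as a linear combination of the source heads and allocate samples according to the coefficient vector $\nu$. Wang et al. (2023) showed that, for counting samples, the right $\nu$ is the one of least $L_1$ norm.

The number of samples is often not the real cost. Opening a source may carry a fee, and large orders may be discounted. Wang et al. (2023, Section 4) wrote down the resulting concave-cost program and noted that it may be intractable. They recommended the $L_1$ strategy because it buys from at most $k$ sources, but gave no approximation ratio. One would expect room for improvement, since the $L_1$ strategy never looks at the prices.

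We show that, in the worst case, looking at the prices gains an efficient algorithm essentially nothing. This does not follow from the hardness of finding sparse solutions of linear systems. A relevance vector can have many nonzero entries, or a large $L_p$ quasi-norm, while almost all of its mass sits on a few sources. Such a vector still earns almost the full bulk discount. We need instances in which nearly *all* of the mass of *every* relevance vector is spread over nearly $k$ sources.

### 1.1 Our Contributions

- We show that the $L_1$ strategy has approximation ratio at most $\rho_f(k)$ for every concave cost. This is the easy direction. (Section 3.1)
- We prove the matching lower bound. One family of well-conditioned instances serves all costs at once. The bound is sharp in the exponent for setup fees and power laws, and sharp in the leading constant for tiered and logarithmic discounts. (Section 3.2)
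- We prove that it is hard to distinguish a nearly optimal compressed sensing matrix from a matrix with a very sparse kernel vector. This is our main technical result. (Section 3.3)
- We extend the lower bound to learners that sample adaptively and use arbitrary estimators. (Section 4)

## 2 Preliminaries

### 2.1 Notation

For $\nu\in\mathbb R^T$ and $J\subseteq[T]$, we write $\nu_J$ for the restriction of $\nu$ to $J$. A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $(a)_+=\max\{a,0\}$. Constants in $O(\cdot)$ may depend on the fixed parameter $\delta$.

### 2.2 Problem Setup

**Data Generation.** There are $T$ source tasks and a target task $T+1$. A sample from task $t$ is
$$y=x^\top B^*w_t+z,\qquad x\sim\mathcal N(0,I_d),\quad z\sim\mathcal N(0,\sigma^2),$$
where $B^*\in\mathbb R^{d\times k}$ is unknown. The matrix $W=[w_1,\dots,w_T]$ has rank $k$, and $w=w_{T+1}\ne0$. A *relevance vector* is a solution of $W\nu=w$. As in the program of Wang et al. (2023), $W$ and $w$ are given. This only strengthens our lower bounds.

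**Goal.** For an allocation $\mathbf n\in\mathbb R_{\ge0}^T$, let
$$\mathcal V(\mathbf n)=\min_{W\nu=w}\sum_{t=1}^T\frac{\nu_t^2}{n_t},$$
with $0/0=0$. Given a precision $\Lambda>0$, call $\mathbf n$ *feasible* if $\mathcal V(\mathbf n)\le1/\Lambda$. Cost-sensitive task selection is the problem
$$\mathrm{OPT}=\inf\Big\{\sum_{t=1}^Tf(n_t):\ \mathbf n\text{ is feasible}\Big\}.\tag{1}$$
This is the program of Wang et al. (2023) with a common cost and no free samples. Section 4 restores the free samples and shows that $\Lambda=\sigma^2d/\varepsilon^2$ corresponds to excess risk $\varepsilon^2$.

**The $L_1$ strategy.** Let $\nu^1$ be a basic optimal solution of the linear program $\min\{\|\nu\|_1:W\nu=w\}$, so that $\nu^1$ is $k$-sparse. The $L_1$ strategy sets $n_t=\Lambda\|\nu^1\|_1|\nu^1_t|$. It is feasible, and its total is
$$N=\Lambda\|\nu^1\|_1^2 .$$

### 2.3 Scope of Cost Functions

**Definition 2.1.** A *cost* is a concave nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$ and $f>0$ elsewhere. It may jump at $0$. For $j\ge1$ define
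$$F_j(N)=j\,f(N/j),\qquad \rho_f(j)=\sup_{N>0}\frac{F_j(N)}{f(N)},\qquad \rho_f(\infty)=\sup_j\rho_f(j).$$
The cost is *tame* if, for each fixed $\delta>0$ and a given integer $j$, one can compute in time $\mathrm{poly}(j)$ a rational $N_j$ with $F_j(N_j)\ge(1-\delta)\rho_f(j)f(N_j)$.

Thus $F_j(N)$ is the price of $N$ samples split evenly among $j$ sources. Since $f(n)/n$ is nonincreasing, $F_j(N)$ and $\rho_f(j)$ are nondecreasing in $j$. Tameness only lets a reduction locate the order size at which the discount is largest.

## 3 Main Results

### 3.1 The Cost of the $L_1$ Strategy

**Theorem 3.1.** For every cost and every instance,
$$f(N)\le\mathrm{OPT}\le\text{cost of the $L_1$ strategy}\le F_k(N).$$
In particular, the $L_1$ strategy has approximation ratio at most $\rho_f(k)$.

Appendix C also treats costs that differ between sources.

### 3.2 Can an Efficient Strategy Do Better?

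**Theorem 3.2.** Let $f$ be a cost.

(a) Suppose $f$ is tame, and fix $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm for (1) has approximation ratio
$$(1-\delta)\,\rho_f(k^{1-\delta})$$
for all large $k$.

(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for (1) has a constant ratio smaller than $\rho_f(\infty)$.

Both statements hold even if $\|w\|_2$ and all singular values of $W$ lie in $[1/2,1]$.

**Example: Four Price Lists.** The following costs are tame. Here $\alpha,\beta\in(0,1)$ and $C_{fix}>0$.

| Cost $f(n)$, $n>0$ | $L_1$ strategy achieves | Hard to achieve |
|---|---|---|
| Two tiers: $\min\{n,n_*\}+\alpha(n-n_*)_+$ | $1/\alpha$ | $(1-\delta)/\alpha$ |
| Logarithmic discount: $n/\ln(e+n)$ | $1+\ln k$ | $(1-\delta)\ln k$ |
| Power law: $n^\beta$ | $k^{1-\beta}$ | $k^{1-\beta-\delta}$ |
| Setup fee: $C_{fix}+C_{var}n$ | $k$ | $k^{1-\delta}$ |

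The last row is the saltus cost of Wang et al. (2023).

**Discussion.** The instances $(W,w)$ in part (a) do not depend on $f$. In one case, the minimum number $N$ of samples can be bought from only $k^\delta$ sources. In the other, even unlimited free data from any $k^{1-\delta}$ sources leaves $(1-2\delta)N$ samples to be bought elsewhere. Efficient algorithms cannot tell these cases apart, even though the source tasks are as diverse as one could ask.

### 3.3 Sparse Versus Fully Spread Relevance

**Theorem 3.3.** Fix $\delta\in(0,1/2)$. Given a 3-CNF formula of size $n$, one can deterministically compute, in time $n^{O(\log\log n)}$, an integer $k\ge n$ and a rational matrix $\Psi$ with fewer than $k$ rows and at most $k^{32}$ columns, such that:

- If the formula is satisfiable, then $\ker\Psi$ contains a nonzero, nonnegative, $k^\delta$-sparse vector.
- If it is unsatisfiable, then
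$$\|\nu_J\|_1\le\delta\|\nu\|_1\qquad\text{for all }\nu\in\ker\Psi\text{ and all }|J|\le k^{1-\delta}.\tag{2}$$

**Discussion.** Inequality (2) is the null space property. It implies that $L_1$ minimization recovers every $k^{1-\delta}$-sparse vector from its image under $\Psi$ (Foucart & Rauhut, 2013, Chapter 4). In the satisfiable case, no method recovers all $k^\delta$-sparse vectors. So the sparsity level up to which $L_1$ minimization succeeds is hard to approximate within $k^{1-2\delta}$. The exponent is optimal, because any $k$ columns of $\Psi$ are dependent.

The idea of the proof is as follows. The coordinates of $\nu$ form signed tables that claim to describe hashes of an assignment. Every equation compares a table with a *random lossless* hash of it. Such a hash rarely cancels heavy entries or builds heavy entries out of light ones. The heavy entries therefore satisfy the equations approximately on their own, whatever the light entries do. We then expose any variable of the assignment using lossless steps alone. This decodes the heavy entries into assignments, so for an unsatisfiable formula they carry almost no mass.

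## 4 Extension: Adaptive Learners

A learner need not solve (1) explicitly, so we also consider the learning problem itself. The learner receives $\underline N=d+2$ free samples from each source and $n_{T+1}=\lceil\sigma^2k/\varepsilon^2\rceil$ target samples. It buys further source samples adaptively and pays $\sum_tf(n_t/u)$, where the batch size $u>0$ is part of the input. It outputs $\hat\theta\in\mathbb R^d$, whose excess risk is $ER=\|\hat\theta-B^*w\|_2^2$.

Let OPT be the value of (1) for the cost $f(\cdot/u)$ and $\Lambda=\sigma^2d/\varepsilon^2$. A learner is *$r$-competitive* if it always pays at most $r\cdot\mathrm{OPT}$ and has $\mathbb E\,ER\le\varepsilon^2$ for every $B^*$. It is *efficient* if it runs in randomized time polynomial in $d$, $1/\varepsilon$, $N$ and the input length.

**Theorem 4.1.** The $L_1$ strategy followed by least squares is $\rho_f(k)$-competitive. With unlimited computation, every ratio above $1$ is achievable. If $f$ is tame and $\delta\in(0,1)$, then no efficient learner is $(1-\delta)\rho_f(k^{1-\delta})$-competitive for all large $k$, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$.

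**Discussion.** The lower bound uses the risk guarantee only on average over a Gaussian $B^*$ whose columns are nearly orthonormal. The gap between the ratios $1$ and $\rho_f(k)$ is therefore purely computational.

## 5 Conclusion

The $L_1$ strategy was introduced to minimize the number of source samples. We showed that it also attains the efficient approximation threshold for concave costs, up to a factor $1-\delta$ and the replacement of $k$ by $k^{1-\delta}$.

Our results are worst-case and take the heads as known. Theorems 3.2(a) and 3.3 use a slightly superpolynomial reduction, with $T$ polynomially larger than $k$. We do not know whether Theorem 3.3 holds with a polynomial-time reduction or with $O(k)$ columns.

## References

- Amaldi, E. and Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 1998.
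- Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Bennett, C. H. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.
- Bhattiprolu, V. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.
- Chen, Y., Du, S. S., and Jamieson, K. Active multi-task representation learning. *ICML*, 2022.
- Chen, Y., Huang, Y., Du, S. S., Jamieson, K., and Shi, G. Active representation learning for general task space with applications in robotics. arXiv:2306.08942, 2023.
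- Dinur, I., Kindler, G., Raz, R., and Safra, S. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.
- Du, S. S., Hu, W., Kakade, S. M., Lee, J. D., and Lei, Q. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- Elfving, G. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- Feige, U. A threshold of ln n for approximating set cover. *JACM*, 1998.
- Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *COLT*, 2015.
- Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Gao, S. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.
- Ge, D., Jiang, X., and Ye, Y. A note on the complexity of $L_p$ minimization. *Math. Program.*, 2011.
- Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.
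- Harding, M. O., Singh, V., and Kandasamy, K. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.
- Håstad, J. Some optimal inapproximability results. *JACM*, 2001.
- Koiran, P. and Zouzias, A. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inf. Theory*, 2014.
- Natarajan, A. and Wu, Y. Computational complexity of certifying restricted isometry property. *APPROX*, 2014.
- Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- *Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more.* arXiv:2612.12869, 2026.
- Sagnol, G. and Pronzato, L. Fast screening rules for optimal design via quadratic Lasso reformulation. arXiv:2310.08939, 2023.
- Tillmann, A. M. and Pfetsch, M. E. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Trans. Inf. Theory*, 2014.
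- Tripuraneni, N., Jin, C., and Jordan, M. I. Provable meta-learning of linear representations.ICML, 2021.
- Wang, Y., Chen, Y., Jamieson, K., and Du, S. S. Improved active multi-task representation learning via Lasso. *ICML*, 2023.
- Weed, J. Approximately certifying the restricted isometry property is hard. *IEEE Trans. Inf. Theory*, 2018.

## A Related Work

**Theoretical works on MTRL and data selection.** Du et al. (2021) and Tripuraneni et al. (2021) analyze passive sampling. Chen et al. (2022, 2023) and Wang et al. (2023) analyze active sampling. Harding et al. (2026) study budgeted collection from sources with different population compositions. With linear costs, (1) is $c$-optimal design, whose connection to $L_1$ minimization goes back to Elfving (1952); see also Sagnol & Pronzato (2023).

**Hardness of sparse solutions.** Arora et al. (1997), Amaldi & Kann (1998), Dinur et al. (2003) and Foster et al. (2015) prove almost-polynomial hardness factors for codes, lattices and sparse linear systems. Polynomial factors for codes and lattices were reached in 2026, beginning with a report by OpenAI; see Gao (2026) and arXiv:2612.12869. Ge et al. (2011) prove NP-hardness of exact $L_p$ minimization for $p<1$. Bounds on support sizes or on norms of integer vectors do not give (2).

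**Hardness of certifying sparse recovery.** Computing the null space constant exactly is NP-hard (Tillmann & Pfetsch, 2014). Gap results for the restricted isometry property appear in Koiran & Zouzias (2014), Natarajan & Wu (2014) and Weed (2018). Bhattiprolu (2026) studies the related $L_1\to L_2$ distortion. We know of no earlier result with the gap in Theorem 3.3. Our complexity assumption is the one Feige (1998) used for set cover.

**Borrowed techniques.** Signed tables with consistency equations come from Arora et al. (1997) and Dinur et al. (2003). The proof of Theorem 3.2(b) is a direct label cover reduction in that style. Lemma B.2(b) and the grouping in Lemma B.2(d) follow the analysis of expander matrices by Berinde et al. (2008). Lemma B.4 adapts the polynomial argument of Guruswami et al. (2009) so that the maps are linear over a large field. Lemma D.1(c) uses the compute–copy–uncompute idea of Bennett (1973).

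## B Technical Notations and Tools

A *table* is a real function $\mu$ on a finite set. Its image under a map $\phi$ is $(\phi_*\mu)(z)=\sum_{\phi(a)=z}\mu(a)$, so $\|\phi_*\mu\|_1\le\|\mu\|_1$. Given a threshold $\theta>0$, the *heavy part* of $\mu$ is the nonnegative table
$$\hat\mu=(|\mu|-\theta)_+ .$$
The map $\mu\mapsto\hat\mu$ is 1-Lipschitz in $L_1$, and $\hat\mu$ is $(\|\mu\|_1/\theta)$-sparse.

**Definition B.1.** A random map $\phi$ is *$(M,\eta)$-lossless* if $\mathbb E|\phi(X)|\ge(1-\eta)|X|$ for every set $X$ of at most $M$ points.

**Lemma B.2.** Let $\phi$ be $(M,\eta)$-lossless, with $M$ even.

(a) Give nonnegative weights to at most $M$ points and order them by decreasing weight. Call a point *lost* if an earlier point has the same image. The expected lost weight is at most $\eta$ times the total weight.

(b) If $\mu$ is $M$-sparse, then $\mathbb E\|\phi_*\mu\|_1\ge(1-2\eta)\|\mu\|_1$.

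(c) Let $\phi_1,\dots,\phi_r$ be $(M,\eta)$-lossless, with any joint distribution. Then $(a_0,a_1,\dots,a_r)\mapsto(a_0,\phi_1(a_1),\dots,\phi_r(a_r))$ is $(M,r\eta)$-lossless.

(d) If $\|\mu\|_1\le M\theta/2$, then $\mathbb E\big\|\widehat{\phi_*\mu}-\phi_*\hat\mu\big\|_1\le6\eta\|\mu\|_1$.

**Proof of Lemma B.2.** (a) Among the first $j$ points, at most $\eta j$ are lost in expectation. Sum by parts.

(b) Apply (a) with weights $|\mu|$. The map is injective on the points that are not lost, so the norm drops by at most twice the lost weight.

(c) Fix a set $X$ of at most $M$ tuples. For each $j\ge1$, weight each value by the number of tuples having it in position $j$, and apply (a). In expectation, at most $r\eta|X|$ tuples contain a lost value. The product map is injective on the others.

(d) Order all points by decreasing $|\mu|$ and cut them into consecutive groups $B_0,B_1,\dots$ of size $M/2$, the last possibly smaller. Delete a point of $B_j$ if it shares its image with an earlier point of $B_0\cup B_j$. Let $\mu'$ be the resulting table.

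By (a), the expected mass deleted from $B_0$ is at most $\eta\|\mu\|_1$. For $j\ge1$, at most $\eta M$ points of $B_j$ are deleted in expectation, and each has magnitude at most $2\|\mu_{B_{j-1}}\|_1/M$. Hence $\mathbb E\|\mu-\mu'\|_1\le3\eta\|\mu\|_1$.

A fiber of $\phi$ that meets $B_0$ keeps exactly one point. Any other fiber keeps at most one point of each group, and these have total magnitude at most $2\|\mu\|_1/M\le\theta$. So $\widehat{\phi_*\mu'}=\phi_*\widehat{\mu'}$. Replacing $\mu'$ by $\mu$ changes each side by at most $\|\mu-\mu'\|_1$. ∎

We need two lossless families. The first has a small range. It is the expander of Guruswami et al. (2009), with one map for each edge label.

**Lemma B.3** (Guruswami et al., 2009). Fix $\alpha>0$. For every finite set $\Omega$, every $2\le M\le|\Omega|$ and every $\eta\in(0,1)$, there is an explicit family of
$$D=O\big((\log|\Omega|\,\log M/\eta)^{1+1/\alpha}\big)$$
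maps from $\Omega$ to a set of size at most $D^2M^{1+\alpha}$, such that a uniform member is $(M,\eta)$-lossless.

The second family is linear over a large field but has few members.

**Lemma B.4.** Let $h$ be a power of two, $q=h^2$ and $\mathbb F=\mathbb F_{q^m}$. In time $\mathrm{poly}(|\mathbb F|)$ one can construct matrices $A_\sigma\in\mathbb F^{2\times4}$, $\sigma\in\mathbb F_q$, such that for uniform $\sigma$ the map $A_\sigma:\mathbb F^4\to\mathbb F^2$ is $(|\mathbb F|,8m^2/h)$-lossless.

**Proof of Lemma B.4.** We may assume $h>8m^2$. Identify $\mathbb F^4$ with $\mathbb K=\mathbb F_{q^{4m}}$, and let $\vartheta$ generate $\mathbb K$ over $\mathbb F_q$. The elements $\vartheta_i=\vartheta^{q^{-i}}$, $0\le i<m$, have degree 4 over $\mathbb F$, and no two are conjugate over $\mathbb F$. By the Chinese remainder theorem, each $X\in\mathbb K$ has a unique $P_X\in\mathbb F[Z]$ of degree less than $4m$ with $P_X(\vartheta_i)=X$ for all $i$. The map $X\mapsto P_X$ is $\mathbb F$-linear. Hence so is
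$$A_\sigma X=\big(P_X(\sigma),\ P_{X^h}(\sigma)^{1/h}\big).$$

For $0\le i<m$, obtain $P_{X,2i}$ from $P_X$, and $P_{X,2i+1}$ from $P_{X^h}$, by raising all coefficients to the power $q^i$. Then for $0\le e<2m$:

- $P_{X,e}(\vartheta)=X^{h^e}$;
- for $\sigma\in\mathbb F_q$, the value $P_{X,e}(\sigma)$ is a function of $A_\sigma X$.

Let $\mathcal X\subseteq\mathbb K$ have $a\le|\mathbb F|=h^{2m}$ elements, and put $b=q-8m^2h$. Suppose that $\sum_\sigma|A_\sigma\mathcal X|<ab$. Then the set
$$\Gamma=\{(\sigma,P_{X,0}(\sigma),\dots,P_{X,2m-1}(\sigma)):\sigma\in\mathbb F_q,\ X\in\mathcal X\}$$
has fewer than $ab$ points. So some nonzero polynomial
$$Q=\sum_{v=0}^{a-1}Q_v(Z)\prod_{e=0}^{2m-1}Y_e^{v_e},\qquad Q_v\in\mathbb F[Z],\quad\deg Q_v<b,$$
vanishes on $\Gamma$, where the $v_e$ are the base-$h$ digits of $v$. Choose $Q$ with least degree in $Z$. Not all $Q_v(\vartheta)$ vanish, since otherwise we could divide $Q$ by the minimal polynomial of $\vartheta$ over $\mathbb F$, which has no root in $\mathbb F_q$.

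For $X\in\mathcal X$, the polynomial $Q(Z,P_{X,0}(Z),\dots,P_{X,2m-1}(Z))$ has degree less than $b+8m^2h=q$ and vanishes on $\mathbb F_q$. It is therefore zero. Setting $Z=\vartheta$ gives $\sum_{v<a}Q_v(\vartheta)X^v=0$. A nonzero polynomial of degree less than $a$ thus has $a$ roots, a contradiction. So $\mathbb E|A_\sigma\mathcal X|\ge ab/q$, as claimed. ∎

## C Proof of Theorem 3.1

If $\mathbf n$ is feasible with minimizer $\nu$, then Cauchy–Schwarz gives, for every $J$,
$$\sum_{t\notin J}n_t\ge\Lambda\|\nu_{J^c}\|_1^2.\tag{3}$$
Taking $J=\emptyset$ gives $\sum_tn_t\ge N$. Since $f$ is subadditive and nondecreasing, $\mathrm{OPT}\ge f(N)$. The $L_1$ allocation has total $N$ and is $k$-sparse, so by Jensen's inequality it costs at most $kf(N/k)$. ∎

**Remark C.1** (source-dependent costs). Suppose source $t$ has an unbounded cost $f_t$. Let $\rho=\max_t\rho_{f_t}(k)$, and let a budget $b>\mathrm{OPT}$ be given. Put $m_t=\max\{n:f_t(n)\le b\}$ and discard sources with $m_t=0$.

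By concavity, a feasible allocation of cost at most $b$ has $\sum_tn_t/m_t\le1$. The $L_1$ strategy for the heads $\sqrt{m_t}\,w_t$ minimizes this sum with a $k$-sparse allocation. Since
$$f_t(n_t)\le(1+kn_t/m_t)f_t(m_t/k)\le(1+kn_t/m_t)\,\rho b/k,$$
that allocation costs at most $2\rho b$.

## D Proof of Theorem 3.3

By Håstad (2001), a polynomial-time reduction lets us assume that each clause has three distinct variables, and that the formula is either satisfiable or every assignment violates at least a tenth of its clauses. Let $2^\ell\ge n$ bound the numbers of variables and clauses, with $\ell=O(\log n)$. We may take $\ell$ large in terms of $\delta$.

Fix an integer $c\ge6/\delta$ and a power of two $h\in[\ell^7,2\ell^7)$. Set
$$q=h^2,\qquad S=q^{10\ell},\qquad K=S^c,\qquad M=S^{c+3},\qquad k=S^{c+6},$$
$$\eta=\ell^{-4},\qquad\theta=\eta/K.$$
Then $S\le k^\delta$, $K\ge k^{1-\delta}$, $k=n^{O(\log\log n)}$, and
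$$S^2/\theta\le M/2.\tag{4}$$
Let $\mathbb F$ be the field with $M=q^m$ elements, so $m=O(\ell)$. For large $\ell$, the matrices of Lemma B.4 are $(M,\eta/4)$-lossless. In this appendix, $\sigma$ always denotes a seed. We read $x\in\mathbb F^{2^\ell}$ as an assignment in which variable $i$ is true when $x_i\ne0$.

### D.1 Exposing a Variable by Lossless Steps

A *view* is a tuple $V$ of linear forms in $x$. Its *cells* are its nonempty fibers, each named by the value of $V$ on it. Views with the same span have the same cells, and we identify them.

A *link* is a pair of random views $(Y,\phi\circ Y)$, where $\phi$ is an $(M,\eta)$-lossless random linear map **independent of $Y$**. A *chain* is a sequence of random views in which any two consecutive members are distributed as the two ends of a link, in either order. We write $U\sim V$ for a chain from $U$ to $V$.

We may append an independent random view to every member of a chain, with each $\phi$ acting as the identity on it. By Lemma B.2(c), the result is again a chain. We say that the appended view is *carried*.

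Write $A_\sigma=(A_{\sigma,0}\ \ A_{\sigma,1})$ with $2\times2$ blocks. For $2\times2$ matrices $Y_0,Y_1$, define the left and right folds
$$L_\sigma(Y_0,Y_1)=A_{\sigma,0}Y_0+A_{\sigma,1}Y_1,\qquad R_\sigma(Y_0,Y_1)=Y_0A_{\sigma,0}^\top+Y_1A_{\sigma,1}^\top.$$
Each fold applies $A_\sigma$ to two vectors in $\mathbb F^4$. So one fold, or two simultaneous folds with equal or independent uniform seeds, is $(M,\eta)$-lossless.

Let $v=(v_i)_{i\in\{0,1\}^j}$ be a vector of linear forms. For $\sigma\in\mathbb F_q^j$ and $0\le r\le j$, define the matrix-valued view
$$G^r_\sigma(v)=\sum_iv_i\,A_{\sigma_{r+1},i_{r+1}}\cdots A_{\sigma_j,i_j}\;A^\top_{\sigma_1,i_1}\cdots A^\top_{\sigma_r,i_r}.$$
We write $[v]$ for $G^0_\sigma(v)$ with uniform $\sigma$. Different brackets have independent seeds. For $j=0$, $[v]=vI_2$ is the single form $v$. The concatenation of $v$ and $v'$ is written $vv'$.

**Lemma D.1.**

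(a) If $v$ and $v'$ have length $2^j$, then $[vv']\sim([v],[v'])$ by $4j+1$ links.

(b) For each variable $i$ there is a vector $g_i$ of length $2^{2\ell}$ with $[x]\sim([g_i],x_i)$, by $O(\ell^3)$ links.

(c) $[x]\sim([x],x_i)$, by $O(\ell^3)$ links.

The lengths of the chains in (b) and (c) do not depend on $i$.

**Proof of Lemma D.1.** (a) The view $[vv']$ is a left fold, with a fresh seed, of $(G^0_\sigma(v),G^0_\sigma(v'))$. This is one link. It remains to replace the shared seeds by independent ones.

For $1\le r\le j$ and $b\in\{0,1\}$, let
$$Y^r_b(v)=\sum_{i:\,i_r=b}v_i\,A_{\sigma_{r+1},i_{r+1}}\cdots A_{\sigma_j,i_j}\;A^\top_{\sigma_1,i_1}\cdots A^\top_{\sigma_{r-1},i_{r-1}}.$$
The pair $Y^r(v)=(Y^r_0(v),Y^r_1(v))$ does not depend on $\sigma_r$, and
$$G^{r-1}_\sigma(v)=L_{\sigma_r}(Y^r(v)),\qquad G^r_\sigma(v)=R_{\sigma_r}(Y^r(v)).$$
So $(Y^r(v),Y^r(v'))$ is linked to both $(G^{r-1}(v),G^{r-1}(v'))$ and $(G^r(v),G^r(v'))$. In each of these two links, we are free to make the $r$-th seeds of $v$ and $v'$ equal or independent.

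First move from superscript $0$ up to $j$ with all seeds shared. Then move back down, using a shared seed in each right fold and independent seeds in each left fold. At superscript $r$ on the way down, seeds $1,\dots,r$ are shared and the others are independent. At $r=0$ we have $([v],[v'])$.

(b) We maintain a state $([g],[v])$ in which $v$ contains $x_i$. Initially $v=x$ and $g$ is the zero vector of length $2^\ell$. The bracket of a zero vector has zero span, so this state is $[x]$.

In each round, use (a) to split $v$ into the half $v'$ containing $x_i$ and the other half $v''$. Pad $v''$ to the length of $g$ by repeatedly using (a) in reverse with a zero vector. Then use (a) in reverse once more to merge it with $g$. The brackets not being changed are carried.

A round takes $O(\ell^2)$ links, halves the length of $v$, and doubles that of $g$. After $\ell$ rounds, $v=x_i$.

(c) Follow (b) to $([g_i],x_i)$, which is the same view as $([g_i],x_i,x_i)$. Then follow (b) backwards, carrying the second copy of $x_i$. ∎

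### D.2 The Matrix

Let $G$ and $H$ be independent copies of $[x]$. For a clause $C$, let $x_C$ denote its three variables. For each clause $C$ and each $i\in C$, we take three chains:

1. $(H,G,x_i)\sim(H,([g_i],x_i),x_i)$. Apply Lemma D.1(b) to $G$, carrying $(H,x_i)$.
2. $(H,G)\sim(H,G,x_i)$. Apply Lemma D.1(c) to $H$, carrying $G$.
3. $(H,G,x_i)\sim(H,G,x_C)$. Apply Lemma D.1(c) to $H$ twice, carrying $G$ and the variables already exposed.

Together these chains have $R=O(\ell^3)$ members, counted with multiplicity. Each member has at most 32 forms, and each member or link uses at most $9\ell$ seeds.

Choose uniformly a pair $(C,i)$, one of its $R$ members, and a seed string in $\mathbb F_q^{9\ell}$. There are at most $S$ equally likely outcomes. Let $\omega_V$ be the probability of obtaining the view $V$. At most $S$ views occur, and each has $\omega_V\ge1/S$.

**Columns.** Each occurring view has a table $\mu_V$ on its cells, and
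$$\nu=(\omega_V\mu_V)_V.$$
For each view of the form $(H,G,x_C)$, the entries on cells where $C$ is false are fixed to zero and omitted. There are at most $SM^{32}\le k^{32}$ columns.

**Rows.** Apply Lemma B.3 with $\Omega=\mathbb F^{32}$ and $\alpha=1/(c+3)$, so that $D=\ell^{O(1)}$. For every outcome $(Y,\phi)$ of every link, and each of the $D$ maps $\gamma$, impose
$$\gamma_*(\phi_*\mu_Y)=\gamma_*\mu_{\phi\circ Y}.\tag{5}$$
Here values of views are padded with zeros to lie in $\mathbb F^{32}$. These are at most $S\cdot D\cdot D^2S^{c+4}<k$ homogeneous linear equations in $\nu$. Let $\Psi$ be their matrix. It can be built in time $\mathrm{poly}(k)$.

**The satisfiable case.** Let $x^*$ be a satisfying assignment, and let each $\mu_V$ be the unit mass on the cell of $x^*$. Then (5) holds and no omitted entry is used. The vector $\nu$ is nonzero, nonnegative and $S$-sparse.

### D.3 The Unsatisfiable Case

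Let $\nu\in\ker\Psi$ with $\|\nu\|_1=1$. Then $\sum_V\omega_V\|\mu_V\|_1=1$, so every table has norm at most $S$. By (4), Lemma B.2(d) applies to every table and to all its images, and their heavy parts are $(M/2)$-sparse.

**Step 1: The heavy parts nearly agree along links.**

Fix an outcome $(Y,\phi)$ of a link. Let $V=\phi\circ Y$ and $\Delta=\widehat{\phi_*\mu_Y}-\hat\mu_V$. Apply Lemma B.2(d) to both sides of (5), with $\gamma$ uniform. This gives
$$\mathbb E_\gamma\|\gamma_*\Delta\|_1\le6\eta(\|\mu_Y\|_1+\|\mu_V\|_1).$$
Since $\Delta$ is $M$-sparse, Lemma B.2(b) gives $\|\Delta\|_1\le12\eta(\|\mu_Y\|_1+\|\mu_V\|_1)$.

Define the *error* of the link as
$$\mathbb E\|\phi_*\hat\mu_Y-\hat\mu_V\|_1+\eta\,\mathbb E\|\mu_Y\|_1.$$
Because $\phi$ is independent of $Y$, Lemma B.2(d) also applies to $\phi$. The error is therefore at most $19\eta\,\mathbb E(\|\mu_Y\|_1+\|\mu_V\|_1)$.

Let $\xi_{C,i}$ be the total error of the links in the three chains of $(C,i)$, and let $\xi$ be its average over $(C,i)$. Each member of a chain lies in at most two of its links, so
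$$\xi\le38\eta R=O(1/\ell).\tag{6}$$

**Step 2: On the heavy part, $G$ determines each variable.**

The members of chain 1 have the form $(H,V,x_i)$, where $V$ runs from $G$ to $([g_i],x_i)$. For a realization of $V$, let $\lambda_V$ be the $(V,x_i)$-marginal of $\hat\mu_{(H,V,x_i)}$, averaged over $H$. It has at most $q^\ell S/\theta\le M$ nonzero entries.

For a nonnegative table $\lambda$ on pairs $(z,b)$, put
$$\mathrm{err}(\lambda)=\min_\chi\lambda\{(z,b):b\ne\chi(z)\}.$$
This is 1-Lipschitz in $L_1$. Consider a link of chain 1, with $\phi$ acting on the middle component $Y$. Applying $\phi$ cannot decrease $\mathrm{err}(\lambda_Y)$. It increases it by at most the mass of the lost values of $Y$, and by Lemma B.2(a) this mass has expectation at most $\eta\|\lambda_Y\|_1$. Hence
$$\big|\mathbb E\,\mathrm{err}(\lambda_Y)-\mathbb E\,\mathrm{err}(\lambda_{\phi\circ Y})\big|\le\eta\,\mathbb E\|\lambda_Y\|_1+\mathbb E\|\phi_*\lambda_Y-\lambda_{\phi\circ Y}\|_1.$$
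Taking marginals and averaging over $H$ do not increase $L_1$ norms, so the right side is at most the error of the link.

At the end of the chain, $V$ contains $x_i$, so $\mathrm{err}(\lambda_V)=0$. It follows that
$$\mathbb E\,\mathrm{err}(\lambda_G)\le\xi_{C,i}.\tag{7}$$
Let $\chi_{G,i}$ attain the minimum for $\lambda_G$. It depends on $i$ and on the realization of $G$, but not on $C$. Thus each value $z$ of $G$ yields an assignment $\chi_G(z)=(\chi_{G,i}(z))_i$, with unused variables set to zero.

**Step 3: The decoded assignments nearly satisfy every clause.**

For $I\in\{\emptyset,\{i\},C\}$, let $p_{G,I}$ be the $(G,x_I)$-marginal of $\hat\mu_{(H,G,x_I)}$, averaged over $H$. In particular, $p_{G,\{i\}}$ is the table $\lambda_G$ of Step 2.

The maps in chains 2 and 3 leave $G$ unchanged, and those in chain 3 also leave $x_i$ unchanged. Condition on $G$ and follow the averaged marginal on these carried components along the chains. Across one link, its expected change in $L_1$ is at most the error of the link. Therefore:

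- the $G$-marginal of $p_{G,C}$ is within expected distance $\xi_{C,i}$ of $p_{G,\emptyset}$;
- the $(G,x_i)$-marginal of $p_{G,C}$ is within expected distance $\xi_{C,i}$ of $p_{G,\{i\}}$.

The second statement and (7) give
$$\mathbb E\,p_{G,C}\{x_i\ne\chi_{G,i}(z)\}\le2\xi_{C,i}.$$
The table $p_{G,C}$ is supported on values of $x_C$ that satisfy $C$. So on its support, $\chi_G(z)$ can violate $C$ only if $x_i\ne\chi_{G,i}(z)$ for some $i\in C$. Together with the first statement, this gives
$$\mathbb E\,p_{G,\emptyset}\{z:\chi_G(z)\text{ violates }C\}\le3\sum_{i\in C}\xi_{C,i}.\tag{8}$$

**Step 4: The heavy mass is small.**

Every assignment violates at least a tenth of the clauses. Averaging (8) over $C$ therefore gives
$$\mathbb E\|\hat\mu_{(H,G)}\|_1=\mathbb E\|p_{G,\emptyset}\|_1\le90\xi.$$
Heavy parts are nonnegative, so taking images preserves their norms. The expected heavy mass thus changes across a link by at most the error of the link. Every member of the chains of $(C,i)$ is joined to $(H,G)$ within those chains, so its expected heavy mass is at most $90\xi+\xi_{C,i}$. Hence $\sum_V\omega_V\|\hat\mu_V\|_1\le91\xi$.

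Finally, $|\mu_V|\le\hat\mu_V+\theta$ entrywise. For $|J|\le K$, (6) gives
$$\|\nu_J\|_1\le91\xi+K\theta=O(1/\ell)\le\delta.$$
This proves (2). ∎

## E Proof of Theorem 3.2

### E.1 From Spread to Cost

Call $(W,w)$ *$s$-sparse* if some minimum-$L_1$ relevance vector is $s$-sparse. Call it *$(K,\delta)$-spread* if every relevance vector satisfies $\|\nu_{J^c}\|_1\ge(1-\delta)\|\nu^1\|_1$ for all $|J|\le K$. Define
$$\mathcal D(\mathbf n)=\frac1N\sum_t\min\{n_t,N/K\}.$$

**Lemma E.1.**

(a) An $s$-sparse instance has $\mathrm{OPT}\le F_s(N)$.

(b) Every allocation costs at least $\mathcal D(\mathbf n)F_K(N)$.

(c) In a $(K,\delta)$-spread instance, every feasible allocation has $\mathcal D(\mathbf n)\ge1-2\delta$.

**Proof of Lemma E.1.** Part (a) is Jensen's inequality, as in Theorem 3.1. Part (b) follows from $f(n)\ge\min\{nK/N,1\}f(N/K)$. For (c), let $J=\{t:n_t>N/K\}$. If $|J|\ge K$, then $\mathcal D(\mathbf n)\ge1$. Otherwise (3) gives $\sum_{t\notin J}n_t\ge(1-\delta)^2N$. ∎

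So a feasible allocation with $\mathcal D(\mathbf n)<1-2\delta$ certifies that the instance is not spread. This certificate can be checked in polynomial time without evaluating $f$.

**Normalization.** Given a consistent system, we may delete dependent rows. We may raise the rank by adding new unknowns with equations setting them to zero. We may then orthogonalize the rows and scale each by a power of two, applying the same operations to $w$, so that all singular values lie in $[1/2,1]$. Finally we may scale $w$ so that $\|w\|_2\in[1/2,1]$. These operations take polynomial time and preserve sparsity and spread.

### E.2 Proof of Part (a)

Let $\delta_0=\delta/20$, and apply Theorem 3.3 with $\delta_0$. Set
$$s=\lfloor k^{\delta_0}\rfloor,\qquad j=\lfloor k^{1-2\delta_0}\rfloor,\qquad K=sj.$$
For large $k$ we have $j\ge k^{1-\delta}$. Consider the system
$$\Psi\nu=0,\qquad\sum_t\nu_t=1.$$
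If it is inconsistent, the formula is unsatisfiable. Otherwise normalize it to an instance of rank $k$.

Every solution of the displayed system has $L_1$ norm at least $1$, with equality for nonnegative solutions. So a satisfiable formula gives an $s$-sparse instance. By (2), an unsatisfiable formula gives a $(K,\delta_0)$-spread instance.

Compute $N_j$ from Definition 2.1 with accuracy $\delta_0$, and choose $\Lambda$ so that $N=sN_j$. Then
$$\frac{F_K(N)}{F_s(N)}=\frac{F_j(N_j)}{f(N_j)}\ge(1-\delta_0)\rho_f(k^{1-\delta}).$$
On a satisfiable formula, an algorithm with the stated ratio returns a feasible allocation which, by Lemma E.1(a) and (b), satisfies
$$\mathcal D(\mathbf n)\le\frac{1-20\delta_0}{1-\delta_0}\le1-19\delta_0.\tag{9}$$
On an unsatisfiable formula, no such allocation exists by Lemma E.1(c). We can therefore decide satisfiability in time $n^{O(\log\log n)}$. ∎

### E.3 Proof of Part (b)

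Fix $r<\rho_f(\infty)$. Choose an integer $j$, a rational $N_j$ and $\delta>0$ with
$$r\,f(N_j)<(1-2\delta)F_j(N_j).$$

A label cover instance has a bipartite graph that is regular on the left, constant-size label sets, and a map $\pi_e$ from left labels to right labels for each edge $e$. An edge is satisfied if $\pi_e$ sends its left label to its right label. For every constant $\gamma>0$, it is NP-hard to tell whether some labeling satisfies all edges or none satisfies more than a $\gamma$ fraction (Arora et al., 1998; Raz, 1998). Take $\gamma=\delta^2/(4j)$.

Let $s$ be the number of left vertices. Give each left vertex $u$ a table $\mu_u$ on its labels, and let $\nu=(\mu_u/s)_u$. Require each $\mu_u$ to sum to $1$. For each right vertex $v$, require $(\pi_e)_*\mu_u$ to be the same table $p_v$ for all edges $e=(u,v)$.

Every solution has norm at least $1$, and a perfect labeling gives an $s$-sparse solution of norm $1$. If linear programming finds no solution of norm $1$, we reject. So assume $\|\nu^1\|_1=1$.

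Suppose no labeling satisfies more than a $\gamma$ fraction of the edges. Let $|J|\le js$, and let $J_u$ be the set of labels of $u$ that lie in $J$. Let $b_v$ maximize $\Pr_e[b\in\pi_e(J_u)\mid v]$ over labels $b$, where $e=(u,v)$ is a uniform edge. Since $\|p_v\|_1\ge1$,
$$\|\nu_{J^c}\|_1\ge\mathbb E_e\sum_{b\notin\pi_e(J_u)}|p_v(b)|\ge1-\Pr_e[b_v\in\pi_e(J_u)].$$
Vertices with $|J_u|>2j/\delta$ contribute at most $\delta/2$ to the last probability. Labeling each other vertex by a random element of $J_u$ shows that they contribute at most $2j\gamma/\delta=\delta/2$. So the instance is $(js,\delta)$-spread.

Normalize the instance, and take $K=js$ and $N=sN_j$. By Lemma E.1, an $r$-approximation returns an allocation with $\mathcal D(\mathbf n)<1-2\delta$ exactly when a perfect labeling exists. ∎

## F Proof of Theorem 4.1

**Upper bounds.** Let $\mathbf n$ be feasible with minimizer $\nu$. Buy $\lfloor n_t\rfloor$ samples from source $t$. Let $\hat\theta_t$ be the least squares estimate from all $m_t=\lfloor n_t\rfloor+d+2$ of its samples. These estimates are independent and unbiased, and
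$$\mathbb E\|\hat\theta_t-B^*w_t\|_2^2=\frac{\sigma^2d}{m_t-d-1}\le\frac{\sigma^2d}{n_t}.$$
Hence $\hat\theta=\sum_t\nu_t\hat\theta_t$ has expected excess risk at most $\sigma^2d\,\mathcal V(\mathbf n)\le\varepsilon^2$. Apply this to the $L_1$ allocation, or to a nearly optimal one.

**Lower bound.** We first show that any accurate learner buys a nearly feasible allocation with constant probability.

**Lemma F.1.** Fix $\delta_0\in(0,1/3)$. Suppose $\sigma_{\min}(W)\ge1/2$, $n_{T+1}\le\delta_0\Lambda$, and $d>T$ is large in terms of $\delta_0$. Let $B^*$ have independent $\mathcal N(0,1/d)$ entries, and put $n_0=\underline N+4\sigma^2d$. If a learner has $\mathbb E\,ER\le\varepsilon^2$ and buys the random allocation $\mathbf n$, then
$$\mathbf n'=\frac{\mathbf n+n_0\mathbf 1}{1-3\delta_0}$$
is feasible with probability at least $\delta_0/3$.

**Proof of Lemma F.1.** Let $X_t$ be the matrix of all inputs seen from task $t$. The learner's choices depend on $B^*$ only through past observations. The posterior is therefore Gaussian, with precision form
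$$Q(B)=d\|B\|_F^2+\sigma^{-2}\sum_{t=1}^{T+1}\|X_tBw_t\|_2^2.$$
Take $a\in\mathbb R^k$ with $\langle a,w\rangle=1$. By Cauchy–Schwarz, the $i$-th coordinate of $B^*w$ has posterior variance at least $1/Q(e_ia^\top)$. Summing over $i$ gives
$$\mathbb E[ER\mid\text{data}]\ge\frac{d^2}{\sum_iQ(e_ia^\top)}.$$

Let $\mathcal G$ be the event that, for every task and every $m\ge1$, its first $m$ inputs have total squared norm at most $(1+\delta_0)dm$. By the chi-square tail bound,
$$\Pr[\mathcal G^c]\le(T+1)\sum_{m\ge1}e^{-\delta_0^2dm/8}\le\delta_0/6.$$
On $\mathcal G$, using $\|a\|_2^2\le4\sum_{t\le T}\langle a,w_t\rangle^2$,
$$\sum_iQ(e_ia^\top)\le\frac{(1+\delta_0)d}{\sigma^2}\Big(\sum_{t\le T}(n_t+n_0)\langle a,w_t\rangle^2+n_{T+1}\Big).$$
For a positive allocation $\mathbf m$, we have $\mathcal V(\mathbf m)=w^\top(W\mathrm{diag}(\mathbf m)W^\top)^{-1}w$. So the minimum over $a$ of the inner sum is $1/\mathcal V(\mathbf n+n_0\mathbf 1)$.

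By Markov's inequality, $\mathbb E[ER\mid\text{data}]\le(1+\delta_0)\varepsilon^2$ with probability at least $\delta_0/2$. When this event and $\mathcal G$ both hold,
$$\frac1{\mathcal V(\mathbf n+n_0\mathbf 1)}\ge\frac\Lambda{(1+\delta_0)^2}-n_{T+1}\ge(1-3\delta_0)\Lambda.$$
This says that $\mathbf n'$ is feasible. ∎

Now take the normalized instance and the parameters $\delta_0,s,j,K,N_j$ of Section E.2. Set
$$\sigma=1,\qquad d=T^2,\qquad\varepsilon=1/T,\qquad u=N/(sN_j).$$
Then $\Lambda=T^4$. Normalization gives $1/2\le\|\nu^1\|_1\le2\sqrt T$, so $T^4/4\le N\le4T^5$. For large $T$, we have $n_{T+1}\le\delta_0\Lambda$ and $Tn_0\le\delta_0N$.

Suppose an efficient learner has the stated ratio. Draw $B^*$ as in Lemma F.1 and simulate the learner. It reads only polynomially many bits, so its observations can be simulated in polynomial time to within total variation $\delta_0/6$. Accept if $\mathbf n'$ is feasible and $\mathcal D(\mathbf n')<1-2\delta_0$.

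By Lemma E.1(c), we never accept an unsatisfiable formula. For a satisfiable formula, the learner's cost guarantee and the choice of $u$ give (9). Therefore
$$\mathcal D(\mathbf n')\le\frac{\mathcal D(\mathbf n)+\delta_0}{1-3\delta_0}\le\frac{1-18\delta_0}{1-3\delta_0}<1-2\delta_0.$$
By Lemma F.1, we accept with probability at least $\delta_0/6$. A constant number of repetitions places NP in $\mathrm{RTIME}(n^{O(\log\log n)})$. ∎
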